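# Searching Better than Your Teacher: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning to search algorithm LOLS bounds a weighted sum of two regrets: one to a reference policy, and one to single-step deviations from the learned policy. The known proof derives an exact formula for the difference between two policies and then relaxes it. Is that formula needed?

We prove the full guarantee without it and without auxiliary lemmas. The proof follows one run of the learner and uses only that a minimum is at most an average. The same argument gives a stronger bound, in which neither regret can offset the other.

## 1 Introduction

Learning to search builds a structured output through a sequence of decisions, and trains the decision maker with the help of a reference policy (Daumé et al., 2009; Ross et al., 2011; Ross & Bagnell, 2014). Matching a weak reference is of little value. Chang et al. (2015) therefore introduced LOLS, whose main guarantee (their Theorem 3) also accounts for what the learner could gain by changing one of its own decisions.

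Their proof has four stages:

1. prove the performance difference lemma (Kakade & Langford, 2002; Ross & Bagnell, 2014) using a chain of hybrid policies;
2. apply it to each learned policy;
3. move a minimum over the policy class past the average over rounds, and then past the expectation over states;
4. combine the results and relax the reference's action to the best action.

Later analyses of related algorithms build on the same lemma (Cheng et al., 2018) or on its version for an arbitrary potential function (Ng et al., 1999; Cheng et al., 2020). Yet the reference's own action, around which the lemma is organized, is discarded in the last stage. *Can the bound be read directly from the terms that appear in it?*

It can. At each step of a run, the error term charges the length of an interval, which extends from the value of the best action up to the value of the chosen action. When values come from reference roll-outs, each interval starts no higher than the previous one ends. The first starts at or below the reference's loss, and the last ends at the learner's loss. Their total length therefore bounds the regret to the reference. This observation replaces stages 1, 2 and 4. Treating the round as part of the random run reduces stage 3 to a pointwise comparison.

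The closest earlier idea is the *sequential improvement* property of Bertsekas et al. (1997). They use it to show that acting greedily on a heuristic's roll-outs does no worse than the heuristic, which is the case where all our intervals have length zero. We apply it to an arbitrary learner. Adding up the intervals is a form of the classical telescoping argument, and we claim no novelty for either device. The original proof is not long, and our contribution is to remove its intermediate identity and the hybrid policies that support it.

Section 2 fixes the setting, Section 3 states the results, and Section 4 proves them. The entire proof of the main theorem is Section 4.1.

## 2 Learning to Search

We work in the model of Chang et al. (2015). A random labeled example determines a search space with a start state, finite action sets and deterministic transitions. A run makes $T$ decisions, taking action $a_t$ in state $s_t$ for $t=1,\dots,T$. It stops in an end state $e$ with loss $\ell(e)\ge 0$.

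A policy chooses an action in each state, possibly at random. Its expected loss is $J(\pi)$, and $d^t_\pi$ is the law of $s_t$, together with the example, under $\pi$. On a given example, $Q^\pi(s,a)$ is the expected loss from taking $a$ in $s$ and letting $\pi$ finish. We write $Q^\pi(s,\pi')$ for its average over the action that $\pi'$ chooses in $s$. All expectations below are assumed finite.

LOLS is given a policy class $\Pi$, a reference $\pi^{\rm ref}$ and a probability $\beta\in[0,1]$. The reference may read the label, and it need not be good or belong to $\Pi$. We abbreviate $Q^{\pi^{\rm ref}}$ to $Q^{\rm ref}$.

In round $i$, the algorithm *rolls in* with its current policy $\hat\pi_i$. At every state reached, it tries each action and *rolls out* to an end state with a policy $\pi_i^{\rm out}$. The resulting losses go to a cost-sensitive learner, which returns $\hat\pi_{i+1}$. A single coin toss assigns each whole roll-out to $\pi^{\rm ref}$ with probability $\beta$ and to $\hat\pi_i$ otherwise, so

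$$
Q^{\pi_i^{\rm out}}=\beta\,Q^{\rm ref}+(1-\beta)\,Q^{\hat\pi_i}. \tag{1}
$$

After $N$ rounds the output is $\bar\pi$, which draws a policy $\hat\pi$ uniformly from $\hat\pi_1,\dots,\hat\pi_N$ and follows it for the whole run. A one-step deviation changes one action and then returns control to that same $\hat\pi$. Thus

$$
\mathbb E_{s\sim d^t_{\bar\pi}}\big[Q^{\bar\pi}(s,\pi)\big]=\mathbb E\big[Q^{\hat\pi}(s_t,\pi)\big], \tag{2}
$$

where the right side averages over the example, the draw of $\hat\pi$, and its run.

## 3 Theoretical Analysis

The regrets to the reference and to one-step deviations are

$$
R_{\rm ref}=J(\bar\pi)-J(\pi^{\rm ref}),\qquad
R_{\rm dev}=\sum_{t=1}^T\Big(J(\bar\pi)-\min_{\pi\in\Pi}\mathbb E_{s\sim d^t_{\bar\pi}}\big[Q^{\bar\pi}(s,\pi)\big]\Big).
$$

They are measured against the error term of Chang et al.:

$$
\delta_N=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\mathbb E_{s\sim d^t_{\hat\pi_i}}\Big[Q^{\pi_i^{\rm out}}(s,\hat\pi_i)-\beta\min_aQ^{\rm ref}(s,a)-(1-\beta)\min_aQ^{\hat\pi_i}(s,a)\Big].
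$$

### 3.1 A *Bad* Way to Average

Equation (2) is the reading of $Q^{\bar\pi}$ that the original proof uses. The notation might also suggest drawing a fresh learned policy after the deviation. The following example, which the later proofs do not use, rules that reading out.

**Proposition 1.** *If $Q^{\bar\pi}$ is taken to mean $\frac1N\sum_jQ^{\hat\pi_j}$, there is an instance with $\delta_N=R_{\rm ref}=0$ and $R_{\rm dev}=1/2$ for every $\beta$.*

*Proof.* Let $T=3$, with actions $0$ and $1$ and with states recording the actions taken so far. The strings $011$ and $110$ have loss $0$, and all others have loss $1$. Let $\Pi$ consist of the eight policies that play a fixed string. The reference plays $0$ at the first two steps and repeats the run's first action at the third. Let $N$ be even, and let the learned policies alternate between $000$ and $101$.

Every roll-out of LOLS ends in a string with middle bit $0$ or with equal outer bits, and so has loss $1$. Hence the cost-sensitive learner has zero regret, and $\delta_N=R_{\rm ref}=0$.

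With a fresh draw, a deviation at step 1 or 3 still leaves the middle bit $0$ and gains nothing. Playing $1$ at step 2 gives independent uniform outer bits, and so has expected loss $1/2$. ∎

### 3.2 Regret Guarantees

**Theorem 1** (Chang et al., 2015, Theorem 3). *For every reference policy, every $N\ge1$ and every $\beta\in[0,1]$, the output of LOLS satisfies*

$$
\beta R_{\rm ref}+(1-\beta)R_{\rm dev}\le T\delta_N .
$$

Our proof also handles two stronger competitors. The first sees the learner's run, picks the best step and the best action there, and hands over to the reference. The second deviates with the best action, whether or not a policy in $\Pi$ would choose it. The corresponding regrets are

$$
R^*_{\rm ref}=J(\bar\pi)-\mathbb E\Big[\min_{t,a}Q^{\rm ref}(s_t,a)\Big],\qquad
R^*_{\rm dev}=\sum_{t=1}^T\Big(J(\bar\pi)-\mathbb E\Big[\min_aQ^{\hat\pi}(s_t,a)\Big]\Big).
$$

**Corollary 1.** *We have $R^*_{\rm ref}\ge\max\{R_{\rm ref},0\}$, $R^*_{\rm dev}\ge\max\{R_{\rm dev},0\}$, and*

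$$
\beta R^*_{\rm ref}+(1-\beta)R^*_{\rm dev}\le T\delta_N .
$$

Three remarks describe the scope of these bounds.

1. Neither bound assumes anything about the update rule. Both hold for every sequence $\hat\pi_1,\dots,\hat\pi_N$.

2. Theorem 1 alone allows a large $R_{\rm dev}$ to be offset by a negative $R_{\rm ref}$, a possibility that Chang et al. discuss. Corollary 1 excludes this: for $0<\beta<1$, both $R_{\rm ref}\le T\delta_N/\beta$ and $R_{\rm dev}\le T\delta_N/(1-\beta)$. These two consequences can also be extracted from the intermediate steps of their proof.

3. Neither bound says that $\delta_N$ tends to zero. The two roll-out policies may prefer different actions, which leaves a gap even for a no-regret learner (Chang et al., 2015; J. D. Chang et al., 2023).

## 4 Proofs of Main Results

### 4.1 Proof of Theorem 1

Run $\bar\pi$ once on a random example. Let $\hat\pi$ be the policy drawn and $s_1,a_1,\dots,s_T,a_T,e$ its run, and put

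$$
q_t=Q^{\rm ref}(s_t,a_t),\qquad m_t=\min_aQ^{\rm ref}(s_t,a).
$$

Since $Q^{\hat\pi}(s_t,a_t)$ is a conditional mean of $\ell(e)$, its expectation is $J(\bar\pi)$. By (1), the definition of $\delta_N$ therefore reads

$$
T\delta_N=\beta\,\mathbb E\sum_{t=1}^T(q_t-m_t)+(1-\beta)\sum_{t=1}^T\Big(J(\bar\pi)-\mathbb E\min_aQ^{\hat\pi}(s_t,a)\Big). \tag{3}
$$

The second sum is at least $R_{\rm dev}$ by (2), because $\min_aQ^{\hat\pi}(s_t,a)\le Q^{\hat\pi}(s_t,\pi)$ for every $\pi$.

For the first sum, observe that the reference started at $s_t$ must take some action there, so its expected loss is at least $m_t$. At the start state this gives $J(\pi^{\rm ref})\ge\mathbb E\,m_1$. At $s_{t+1}$, the state to which $a_t$ leads, it gives $q_t\ge m_{t+1}$ for $t<T$. Since $q_T=\ell(e)$,

$$
\sum_{t=1}^T(q_t-m_t)=\ell(e)-m_1+\sum_{t=1}^{T-1}(q_t-m_{t+1})\ \ge\ \ell(e)-m_1. \tag{4}
$$

The first sum in (3) thus has expectation at least $J(\bar\pi)-J(\pi^{\rm ref})=R_{\rm ref}$. ∎

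### 4.2 Proof of Corollary 1

Every term $q_t-m_t$ is nonnegative. For any $k$, we may drop the terms before step $k$ and regroup the rest as in (4), which gives $\sum_t(q_t-m_t)\ge\ell(e)-m_k$. Choose $k$ on each run to minimize $m_k$. Then the first sum in (3) has expectation at least $R^*_{\rm ref}$, and the second sum equals $R^*_{\rm dev}$. This proves the displayed bound.

Next, $\min_k m_k$ is at most $m_1$, and it is also at most $m_T\le q_T=\ell(e)$. Taking expectations gives $R^*_{\rm ref}\ge\max\{R_{\rm ref},0\}$.

Finally, Section 4.1 showed that $R^*_{\rm dev}\ge R_{\rm dev}$. Each term of $R^*_{\rm dev}$ is the expectation of $Q^{\hat\pi}(s_t,a_t)-\min_aQ^{\hat\pi}(s_t,a)\ge0$, so $R^*_{\rm dev}\ge0$ as well. ∎
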